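\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\dB}{d_{\mathrm B}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Rank Instability Governs Regret When the Active Cell Is Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li et al.\ proposed that regret under piecewise-linear losses is controlled by changes of the active polyhedral region. Their algorithms must know or detect that region. We remove this requirement for Lov\'asz cells. Suppose a comparator has $\ell_\infty$ path length $P_T$ and follows hidden orderings of $n$ elements that undergo $K_T$ single-element rank changes. We give a deterministic algorithm with regret $\tO(\sqrt{T(1+P_T+K_T)})$ against all comparators simultaneously. It uses one subgradient and $\tO(n^3)$ operations per round. The standard efficient guarantee is $O(\sqrt{Tn(1+P_T)})$, and we show that the minimax regret is $\widetilde\Theta(\sqrt{T\min\{T,\,1+P_T+K_T,\,n(1+P_T)\}})$. The proof rests on a dynamic regret bound for online matrix prediction in which trace-norm path length is replaced by quadratic variation in the Bures distance. That bound also gives near-optimal tracking of a drifting ranking from pairwise comparisons.
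\end{abstract}

\section{Introduction}

In many repeated selection problems, priorities change more slowly than decisions. A planner may monitor ten sites this week and a thousand next week while ranking the sites in almost the same way. The planner does not observe this ranking, and sees only noisy or adversarial costs. We ask whether an efficient learner can still profit from its stability.

For submodular costs the question is geometric. The Lov\'asz extension divides $[0,1]^n$ into $n!$ cells, one per ranking, and each cell has only $n+1$ vertices. Li et al.~\cite{li} proposed that regret depends on the number $\SC_T$ of switches of the active cell, at the rate $\sqrt{(1+\SC_T)T\log n}$. They run multiplicative weights on the vertices of that cell. The cell comes from an oracle, or from a best-response proxy under a gap condition. Their theory leaves out regions that cannot be identified.

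Without the cell, the two standard methods each give something up. Gradient descent is efficient, but pays for all $n$ coordinates when the comparator makes a large move, even within one cell. Exponential weights over sequences of rankings avoids that cost and takes exponential time.

In this paper we obtain both advantages. We count how many times a single element changes its place in the hidden ranking. Each such change adds only a polylogarithmic amount to the coefficient of $T$ under the square root, and so does each unit of motion. The learner never estimates a ranking. It runs a matrix form of multiplicative weights and erases parts of its weight matrix on a fixed schedule.

Our contributions are as follows.
\begin{itemize}
\item We determine the minimax regret with hidden Lov\'asz cells up to a factor $O(\log^{5/2}(n+T))$. One efficient algorithm attains it, with no knowledge of the comparator's motion or instability (Theorems~\ref{thm:main} and~\ref{thm:minimax}).
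\item We bound dynamic regret over positive semidefinite matrices by the comparator's Bures quadratic variation (Theorem~\ref{thm:matrix}). This quantity never exceeds the trace-norm path length and can be polynomially smaller.
\item We apply the matrix bound to drifting rankings and density matrices. We also give evidence that moves of whole blocks of a ranking cannot be made cheap in polynomial time (Section~\ref{sec:lower}).
\end{itemize}

\section{Problem Setup and Background}

\paragraph{Online protocol.}
The horizon $T$ is known. In round $t$ the learner plays $x_t\in[0,1]^n$, incurs a convex loss $f_t(x_t)$, and observes a subgradient $\nabla_t$ of $f_t$ at $x_t$. Its regret against $u_1,\dots,u_T\in[0,1]^n$ is
\[
\Reg_T(u)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u_t)\bigr).
\]
The $u_t$ are arbitrary. For example, they may minimize expected losses that the learner never sees.

\begin{assumption}\label{ass}
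$\norm{\nabla_t}_1\le2$ for every $t$.
\end{assumption}

\paragraph{Lov\'asz cells.}
The cell of a permutation $\pi$ of $[n]$ is
\[
\mathcal P_\pi=\{x\in[0,1]^n: x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}.
\]
Its vertices are the indicators of the prefixes of $\pi$. The Lov\'asz extension of a set function $F$ is $f(x)=\int_0^1F(\{i:x_i>\theta\})\,d\theta$, so a random threshold turns $x$ into a set with expected cost $f(x)$. If $F$ is submodular with values in $[0,1]$, then $f$ is convex. Its greedy subgradient takes $n+1$ evaluations of $F$ and satisfies Assumption~\ref{ass} (Appendix~\ref{app:background}).

\paragraph{Notation.}
We write $L=1+\lceil\log_2(n+T)\rceil$. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $L$, and $C$ denotes a universal constant. For matrices, $\inner AB=\tr(A^\top B)$. We count a symmetric eigendecomposition as taking cubically many arithmetic operations.

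\section{Rank Instability Governs Regret}\label{sec:upper}

We first define instability and state the main theorem. We then give the matrix algorithm behind it, followed by the reduction from cells to matrices.

\subsection{Rank Changes and Motion Enter Additively}

A \emph{rank change} removes one element from a permutation and reinserts it anywhere. Let $d(\pi,\pi')$ be the least number of rank changes that turn $\pi$ into $\pi'$. This is the Ulam distance.

\begin{definition}[Motion and rank instability]
A comparator is a sequence $(u_t,\pi_t)_{t\le T}$ with $u_t\in\mathcal P_{\pi_t}$. With $\pi_0$ the identity, its motion and rank instability are
\[
P_T=\sum_{t=2}^T\norm{u_t-u_{t-1}}_\infty,
\qquad
K_T=\sum_{t=1}^Td(\pi_{t-1},\pi_t).
\]
\end{definition}

The identity serves as an initial guess, and a wrong guess adds less than $n$ to $K_T$. A single rank change may cross up to $n-1$ walls between cells. When $u_t$ lies in several cells, our bounds hold for the most favorable choice of the $\pi_t$. When the $u_t$ are indicators of sets, $P_T$ counts the changes of set, however many elements each one involves.

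\begin{theorem}[Regret with hidden cells]\label{thm:main}
Algorithm~\ref{alg:cell} is deterministic and uses $O(n^3L^4)$ operations per round. Under Assumption~\ref{ass}, for every loss sequence and every comparator,
\[
\Reg_T(u)\le\sum_{t=1}^T\inner{\nabla_t}{x_t-u_t}
\le CL^{5/2}\sqrt{T(1+P_T+K_T)}.
\]
\end{theorem}

\paragraph{Relation to earlier bounds.}
Gradient descent gives $O(\sqrt{T(n+\sum_t\norm{u_t-u_{t-1}}_1)})$, which is $O(\sqrt{Tn(1+P_T)})$ in our terms~\cite{zinkevich,hk}. The long-term-memory bounds of~\cite{hpt} pay at least the squared norm of each distinct comparator. Both can be larger than Theorem~\ref{thm:main} by a factor of nearly $\sqrt n$, even for a fixed unknown ranking (Example~\ref{ex:gap}).

The term $P_T$ has no counterpart in~\cite{li}, but it is necessary. Regret against round-wise optima can be linear within a single cell (Example~\ref{ex:motion}). We therefore read the epoch argument of~\cite{li} as applying to comparators that are constant between cell switches.

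\subsection{Quadratic Variation Controls Matrix Regret}

Consider a game in which the learner outputs a symmetric $m\times m$ matrix $Y_t$. It then sees a symmetric $G_t$ with $\norm{G_t}_{\rm op}\le1$ and gains $\inner{G_t}{Y_t}$. The Bures distance between $U,U'\succeq0$ is given by
\[
\dB(U,U')^2=\tr U+\tr U'-2\norm{U^{1/2}U'^{1/2}}_{\rm tr}.
\]
It is the least Frobenius distance between factors $Z,Z'$ with $ZZ^\top=U$ and $Z'Z'^\top=U'$. For $U_1,\dots,U_T\succeq0$, put $U_0=0$ and define the \emph{quadratic variation}
\[
Q=\max_{0=t_0<t_1<\dots<t_k\le T}\ \sum_{j=1}^k\dB(U_{t_j},U_{t_{j-1}})^2 .
\]
We always have $Q\le\sum_t\norm{U_t-U_{t-1}}_{\rm tr}$ (Appendix~\ref{app:background}). The difference matters when the rows of a factor change one at a time. Let $U_t=z_tz_t^\top$, where $z_t\in\{\pm1\}^m$ undergoes $K$ successive single-coordinate flips. The trace-norm path length is $\Theta(m+K\sqrt m)$, whereas $Q\le m+4K$.

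Algorithm~\ref{alg:matrix} works in $\R^{mL}$, divided into blocks $0,\dots,L-1$ of size $m$. Let $E=L^{-1/2}[I_m\ \cdots\ I_m]$, so that $EE^\top=I_m$. Let $\nu(t)$ be the exponent of the largest power of two dividing $t$. Block $\ell$ is erased every $2^\ell$ rounds.

\begin{algorithm}[ht]
\caption{Matrix weights with block resets}\label{alg:matrix}
\begin{algorithmic}[1]
\REQUIRE Order $m$, horizon $T$, any integer $L$ with $2^L>T$
\STATE $\varepsilon\gets8^{-L}/m$;\quad $W^\eta\gets\varepsilon I_{mL}$ for each $\eta\in\{2^{-1},\dots,2^{-L}\}$
\FOR{$t=1,\dots,T$}
\STATE In each $W^\eta$, zero the rows and columns of blocks $0,\dots,\nu(t)$, then set their diagonal entries to $\varepsilon$
\STATE Output $Y_t=\sum_\eta EW^\eta E^\top$ and receive $G_t$
\STATE $W^\eta\gets\exp\bigl(\ln W^\eta+E^\top(\eta G_t-\eta^2G_t^2)E\bigr)$ for each $\eta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

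\begin{theorem}[Dynamic matrix regret]\label{thm:matrix}
Algorithm~\ref{alg:matrix} uses $O(m^3L^4)$ operations per round. For every sequence $U_1,\dots,U_T\succeq0$ with quadratic variation $Q$,
\[
\sum_{t=1}^T\inner{G_t}{U_t-Y_t}\le1+3\sqrt{HV}+2H,
\]
where $H=L^2Q\ln(e+LQ/\varepsilon)$ and $V=\sum_t\inner{U_t}{G_t^2}$.
\end{theorem}

The analysis stores increments of a factor of $U_t$ in the blocks. Erasing a block cannot increase the relative entropy between comparator and learner. Filling it again costs the squared norm of the new increment, up to logarithms. The proof is in Appendix~\ref{app:matrix}.

\subsection{Exploiting a Cell Without Detecting It}

A point of $\mathcal P_{\pi_t}$ is a monotone function of rank. Expanding that function in the Haar basis gives $u_t(i)=\inner{a_t}{b_{t,i}}$ with short vectors. Motion changes $a_t$. With a suitable numbering of ranks, a rank change alters only one vector $b_{t,i}$. The Gram matrix of these vectors therefore has small quadratic variation.

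To avoid paying for elements that never change rank, we also give the learner the Haar features of the initial guess. For $M$ a power of two, the Haar system on $[M]$ consists of $M$ functions. One is the constant $1$. The others correspond to dyadic intervals of length at least two, and equal $+1$ on the left half, $-1$ on the right half and $0$ elsewhere. Let $b_M(p)\in\R^M$ list their values at $p$.

Let $M_0$ be the least power of two with $M_0\ge n$. Let $B\in\R^{n\times M_0}$ have rows $b_{M_0}(i)^\top$, and define the linear map
\[
\Phi g=\bigl(g,\ L^{-1/2}B^\top g\bigr)\in\R^{n+M_0}.
\]

\begin{algorithm}[ht]
\caption{Learning with hidden cells}\label{alg:cell}
\begin{algorithmic}[1]
\STATE Start Algorithm~\ref{alg:matrix} with $m=1+n+M_0$ and $L=1+\lceil\log_2(n+T)\rceil$
\FOR{$t=1,\dots,T$}
\STATE Let $w_t$ be the first column of $Y_t$ without its top entry; set $y_t=\Phi^\top w_t$
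\STATE Clip each coordinate of $y_t$ to $[0,1]$, play the result $x_t$, and observe $\nabla_t$
\STATE Set $g_t(i)=-\nabla_t(i)/2$ if $\nabla_t(i)\,(y_t(i)-x_t(i))\ge0$, and $g_t(i)=0$ otherwise
\STATE Send $G_t=\frac12\begin{pmatrix}0&(\Phi g_t)^\top\\ \Phi g_t&0\end{pmatrix}$ to Algorithm~\ref{alg:matrix}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. It holds for every realized loss sequence, so it also applies against another learner.

\begin{corollary}[Submodular--concave games]
Let $f_t(x,z)$ be the Lov\'asz extension in $x$ of a $[0,1]$-valued submodular--concave payoff. Suppose the minimizer runs Algorithm~\ref{alg:cell} on $f_t(\cdot,z_t)$. Suppose the maximizer's plays $z_t$ have regret at most $R$ against $v_1,\dots,v_T$. Then, for every comparator,
\[
\sum_{t=1}^T\bigl(f_t(x_t,v_t)-f_t(u_t,z_t)\bigr)\le CL^{5/2}\sqrt{T(1+P_T+K_T)}+R.
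\]
\end{corollary}

This follows by adding the two regrets. When $(u_t,v_t)$ are round-wise saddle points, the left side is the saddle-point regret of~\cite{li}. The bound needs neither an equilibrium oracle nor a gap condition.

\section{Lower Bounds and the Reach of the Principle}\label{sec:lower}

We now show that Theorem~\ref{thm:main} is nearly optimal. We then give two further applications and one apparent limit.

\subsection{Instability Interpolates Between the Two Regimes}

For integers $P,K\ge0$, let $\Reg^\star_T(P,K)$ be the minimax expected regret under Assumption~\ref{ass} against comparators with $P_T\le P$ and $K_T\le K$. Here the learner may randomize, observe all of $f_t$, and use unlimited computation.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $A^\star=\min\{T,\ 1+P+K,\ n(1+P)\}$. Then
\[
\tfrac16\sqrt{TA^\star}\le\Reg^\star_T(P,K)\le CL^{5/2}\sqrt{TA^\star}.
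\]
Algorithm~\ref{alg:cell} attains the upper bound for all $P$ and $K$ at once. The lower bound holds for modular losses with values in $[0,1]$ and comparators that are sets.
\end{theorem}

For $K\le1+P$, the rate is that of tracking experts, up to logarithms. It reaches the generic dimension-dependent rate when $K$ is of order $n(1+P)$. We can also express the result through the count $\SC_T=|\{t\ge2:\pi_t\ne\pi_{t-1}\}|$ of whole-cell switches.

\begin{corollary}[The price of a hidden cell switch]\label{cor:sc}
For integers $0\le s\le P$, the minimax regret against comparators with $\SC_T\le s$, $P_T\le P$ and arbitrary $\pi_1$ is
$\widetilde\Theta\bigl(\min\{T,\sqrt{T(P+n(1+s))}\}\bigr)$.
\end{corollary}

Thus an arbitrary hidden cell costs about $n$, where a revealed one costs $\log n$. This price is paid once per cell switch, regardless of how much the comparator then moves inside the cell.

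\subsection{Rankings and Density Matrices}

In the online gambling problem~\cite{abernethy,hkss}, round $t$ presents two distinct players $i_t,j_t\in[n]$. The learner predicts $q_t\in[0,1]$, sees an outcome $o_t\in\{0,1\}$, and loses $|q_t-o_t|$. A ranking predicts $1$ if it places $i_t$ before $j_t$, and $0$ otherwise. Hazan, Kale and Shalev-Shwartz~\cite{hkss} obtained regret $\tO(\sqrt{nT})$ efficiently against a fixed ranking. The next result shows that $n$ rank changes can be added at the same rate.

\begin{corollary}[Drifting rankings]\label{cor:rank}
An algorithm using $\tO(n^3)$ operations per round has regret $O(L^{5/2}\sqrt{T(n+K)})$ against every sequence of rankings, where $K=\sum_{t\ge2}d(\pi_{t-1},\pi_t)$. Every algorithm has worst-case regret $\Omega(\min\{T,\sqrt{T(n+K)}\})$.
\end{corollary}

In online PCA, and in the online learning of real quantum states, actions are density matrices: $X\succeq0$ with $\tr X=1$. Dynamic bounds in this setting use the trace-norm path length~\cite{chen}. Quadratic variation can replace it.

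\begin{corollary}[Drifting density matrices]\label{cor:density}
For symmetric $m\times m$ rewards with $\norm{R_t}_{\rm op}\le1$, a polynomial-time algorithm plays density matrices $X_t$ such that, for all density matrices $U_1,\dots,U_T$,
\[
\sum_t\inner{R_t}{U_t-X_t}\le C\log(2T)\sqrt{TQ\log(2mT)}.
\]
\end{corollary}

\subsection{Block Moves Meet a Computational Barrier}

A \emph{block move} removes a contiguous block of a permutation and reinserts it elsewhere. Define $K_T^{\rm blk}$ like $K_T$, using block moves. A block move takes $O(\log n)$ bits to describe. Exponential weights over all set-valued comparators therefore has regret $\tO(\sqrt{T(1+P_T+K_T^{\rm blk})})$. Matching this efficiently would give a refutation algorithm for the following random constraint problem.

There are $N$ variables. Let $r$ be the largest power of two with $r\le N^{1/10}$. Let $\mathcal H\subseteq\{\pm1\}^r$ consist of the rows of the Walsh--Hadamard matrix and their negatives. An instance has $n=r^2N=\Theta(N^{6/5})$ independent constraints. Constraint $j$ has uniformly random distinct indices $i_{j,1},\dots,i_{j,r}\in[N]$ and independent uniform signs $s_{j,1},\dots,s_{j,r}$. An assignment $\sigma\in\{\pm1\}^N$ satisfies it if $(s_{j,a}\sigma_{i_{j,a}})_{a\le r}\in\mathcal H$.

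\begin{proposition}\label{prop:block}
Suppose a polynomial-time learner has expected regret $O\bigl(n^{1/25}\sqrt{T(1+P_T+K_T^{\rm blk})}\bigr)$ for all $[0,1]$-valued modular losses and set-valued comparators. Then a polynomial-time test accepts a random instance with probability $1-o(1)$. For large $N$, the test accepts with probability at most $1/3$ whenever some assignment satisfies $90\%$ of the constraints.
\end{proposition}

We know of no such test. For fixed $r\ge4$, the uniform distribution on $\mathcal H$ is $3$-wise uniform, so polynomial-time sum-of-squares refutation requires $\widetilde\Omega(N^2)$ constraints~\cite{kmow}. That result does not cover our growing arity, and we offer the proposition only as evidence.

\section{Conclusion}

A learner can exploit a stable Lov\'asz cell without observing it. The complexity is the comparator's motion plus its number of rank changes, capped by the generic bound, and one polynomial-time algorithm attains the resulting rate up to logarithms. Both terms arise as the quadratic variation of a factorization of the comparator.

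\section*{Limitations}

Our upper and lower bounds differ by a factor $O(L^{5/2})$. The algorithm takes cubic time per round, and we do not analyze finite precision. Theorem~\ref{thm:main} uses the order structure of Lov\'asz cells, so it does not cover arbitrary polyhedral partitions. It also requires subgradient feedback. The best efficient rate for block moves remains open.

\appendix

\section{Background and Standard Facts}\label{app:background}

\paragraph{Lov\'asz subgradients.}
Let $F\colon2^{[n]}\to[0,1]$ be submodular and let $x\in\mathcal P_\pi$. The vector $\nabla$ of marginal values of $F$ along $\pi$ is a subgradient of the extension at $x$. It satisfies $\sum_{i\in S}\nabla(i)\le F(S)-F(\emptyset)$ for all $S$, with equality for $S=[n]$~\cite{lovasz}. Taking $S$ to be the set of positive coordinates gives
\[
\norm\nabla_1\le2F(S)-F(\emptyset)-F([n])\le2 .
\]

\paragraph{Relative entropy.}
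For $U\succeq0$ and $W\succ0$, let
\[
D(U\|W)=\tr(U\ln U-U\ln W-U+W),
\]
with $0\ln0=0$. This function is nonnegative, jointly convex, and invariant under simultaneous orthogonal conjugation~\cite{carlen}. Write $U[R]$ for the principal submatrix on an index set $R$. Then
\begin{equation}\label{eq:dpi}
D(U[R]\,\|\,W[R])\le D(U\|W).
\end{equation}
To see this, average $(U,W)$ with its conjugate by the diagonal matrix equal to $+1$ on $R$ and $-1$ elsewhere. The result is block diagonal. Apply joint convexity and drop the nonnegative contribution of the block outside $R$.

We also use the Golden--Thompson inequality, $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$~\cite{carlen}.

\paragraph{Bures distance.}
We use three standard facts~\cite{bjl,ps}.
\begin{enumerate}
\item[(B1)] $\dB(ZZ^\top,Z'Z'^\top)\le\norm{Z-Z'}_F$ for matrices $Z,Z'$ of the same shape.
\item[(B2)] Given a square $Z$ and $U'\succeq0$, some square $Z'$ with $Z'Z'^\top=U'$ attains equality in (B1).
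\item[(B3)] $\dB(U,U')^2\le\norm{U^{1/2}-U'^{1/2}}_F^2\le\norm{U-U'}_{\rm tr}$.
\end{enumerate}
The first two follow from polar decomposition. The last inequality is that of Powers and St\o rmer. By (B3) and the triangle inequality, $Q$ is at most the trace-norm path length.

\section{Proofs: Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

We first bound the effect of a reset. The cost is proportional to the squared norm of the new rows, however strongly they correlate with the retained rows.

\begin{lemma}[Cost of a reset]\label{lem:reset}
Let $W\succ0$ have order $N$, let $R\subseteq[N]$, and let $W'=W[R]\oplus\varepsilon I$ have order $N$. Let $Z,Z'$ have $N$ rows and agree on the rows in $R$. Let $\tau$ be the sum of squared norms of the other rows of $Z'$. For any positive $\Lambda\ge\norm{Z'}_F^2$,
\[
D(Z'Z'^\top\|W')\le D(ZZ^\top\|W)+\tau\ln(\Lambda/\varepsilon)+\varepsilon N .
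\]
\end{lemma}

\begin{proof}
Let $h(x)=x\ln x-x$, and let $Z_R$ be the matrix of common rows. Since $\ln W'=\ln(W[R])\oplus(\ln\varepsilon)I$,
\begin{align*}
D(Z'Z'^\top\|W')={}&D(Z_RZ_R^\top\|W[R])+\tr h(Z'Z'^\top)-\tr h(Z_RZ_R^\top)\\
&+\tau\ln(1/\varepsilon)+\varepsilon(N-|R|).
\end{align*}
The first term is at most $D(ZZ^\top\|W)$ by~\eqref{eq:dpi}.

Since $h(0)=0$, the difference of traces equals $\tr h(Z'^\top Z')-\tr h(Z_R^\top Z_R)$. The matrix $Z'^\top Z'-Z_R^\top Z_R$ is positive semidefinite with trace $\tau$. Hence the ordered eigenvalues $\lambda_i'$ of $Z'^\top Z'$ and $\lambda_i$ of $Z_R^\top Z_R$ satisfy $0\le\lambda_i\le\lambda_i'\le\Lambda$ and $\sum_i(\lambda_i'-\lambda_i)=\tau$. As $h'\le\ln\Lambda$ on $(0,\Lambda]$, the difference of traces is at most $\tau\ln\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Each round needs $O(L)$ eigendecompositions of order $mL$, which gives the running time. All weight matrices stay positive definite.

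\medskip\noindent\textbf{Step 1: Choosing factors.}
For $t\ge1$, let $t^-=t-2^{\nu(t)}$. Put $Z_0=0$. By (B2), we can choose square matrices $Z_1,Z_2,\dots$ in turn so that
\[
Z_tZ_t^\top=U_t,\qquad \delta_t:=\norm{Z_t-Z_{t^-}}_F^2=\dB(U_t,U_{t^-})^2 .
\]
The intervals $(t^-,t]$ with a given value of $\nu(t)$ are disjoint, so their $\delta_t$ sum to at most $Q$. There are at most $L$ such values. Therefore $\sum_t\delta_t\le LQ$.

\medskip\noindent\textbf{Step 2: Storing increments in blocks.}
Let $\widetilde Z_0=0\in\R^{mL\times m}$. Obtain $\widetilde Z_t$ from $\widetilde Z_{t-1}$ by setting the blocks below $\nu(t)$ to zero and block $\nu(t)$ to $\sqrt L\,(Z_t-Z_{t^-})$.

Every round $s$ strictly between $t^-$ and $t$ has $\nu(s)<\nu(t)$. Moreover, either $t^-=0$ or $\nu(t^-)>\nu(t)$, so blocks $0,\dots,\nu(t)$ of $\widetilde Z_{t^-}$ vanish. Thus $\widetilde Z_t$ is $\widetilde Z_{t^-}$ with the empty block $\nu(t)$ filled in. This gives
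\[
E\widetilde Z_t=E\widetilde Z_{t^-}+Z_t-Z_{t^-},
\qquad
\norm{\widetilde Z_t}_F^2=\norm{\widetilde Z_{t^-}}_F^2+L\delta_t .
\]
Following the decreasing sequence $t,t^-,(t^-)^-,\dots,0$, we obtain $E\widetilde Z_t=Z_t$ and $\norm{\widetilde Z_t}_F^2\le LQ$. Put $\widetilde U_t=\widetilde Z_t\widetilde Z_t^\top$. Then $E\widetilde U_tE^\top=U_t$.

\medskip\noindent\textbf{Step 3: One learning rate.}
Fix $\eta$. Let $W_t$ be its weight matrix after the reset in round $t$, and $W_t^+$ the matrix after the update, with $W_0^+=\varepsilon I$. Put $Y_t^\eta=EW_tE^\top$ and $A_t=\eta E^\top G_tE$. Then $\norm{A_t}_{\rm op}\le1/2$ and $A_t^2=\eta^2E^\top G_t^2E$.

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Golden--Thompson therefore gives $\tr W_t^+\le\tr W_t+\inner{W_t}{A_t}$. Hence
\begin{align*}
D(\widetilde U_t\|W_t^+)-D(\widetilde U_t\|W_t)
&=\tr W_t^+-\tr W_t-\inner{\widetilde U_t}{A_t-A_t^2}\\
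&\le-\eta\inner{G_t}{U_t-Y_t^\eta}+\eta^2\inner{U_t}{G_t^2}.
\end{align*}
Apply Lemma~\ref{lem:reset} with $R$ the union of the blocks above $\nu(t)$, with $\tau=L\delta_t$, and with $\Lambda=e\varepsilon+LQ$:
\[
D(\widetilde U_t\|W_t)-D(\widetilde U_{t-1}\|W_{t-1}^+)
\le L\delta_t\ln(e+LQ/\varepsilon)+\varepsilon mL .
\]
Sum both inequalities over $t$. The initial divergence is $\varepsilon mL$ and the final one is nonnegative. Also, $\varepsilon mL(T+1)\le L4^{-L}\le2^{-L-1}$. By Step~1,
\begin{equation}\label{eq:one}
\sum_t\inner{G_t}{U_t-Y_t^\eta}\le\eta V+\frac H\eta+\frac{2^{-L-1}}\eta .
\end{equation}

\medskip\noindent\textbf{Step 4: Adding the learning rates.}
Use~\eqref{eq:one} with the given comparator for one value of $\eta$. For every other value, use it with the zero comparator, for which $H=V=0$. The last terms sum to at most $1$. Thus, for each $\eta$ in the grid,
\[
\sum_t\inner{G_t}{U_t-Y_t}\le1+\eta V+H/\eta .
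\]
If $V\le4H$, take $\eta=1/2$. Then $\eta V+H/\eta\le\sqrt{HV}+2H$.

Otherwise $\eta^\star=\sqrt{H/V}<1/2$. Since $\tr U_t=\dB(U_t,0)^2\le Q$, we have $V\le TQ\le TH$, and so $\eta^\star\ge2^{-L}$. The grid contains some $\eta\in[\eta^\star,2\eta^\star)$, for which $\eta V+H/\eta\le3\sqrt{HV}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof strategy.}
We number ranks so that a rank change affects only one element. We then express the comparator through Haar coefficients and bound the variation of the resulting factors. Three lemmas prepare these steps.

\begin{lemma}[Clipping]\label{lem:clip}
In Algorithm~\ref{alg:cell}, $\norm{g_t}_1\le1$, and $\inner{\nabla_t}{x_t-u}\le2\inner{g_t}{u-y_t}$ for all $u\in[0,1]^n$.
\end{lemma}

\begin{proof}
The norm bound follows from Assumption~\ref{ass}. For the inequality, fix a coordinate and drop indices. If $\nabla\cdot(y-x)\ge0$, then $\nabla\cdot(x-u)\le\nabla\cdot(y-u)=2g\,(u-y)$. Otherwise $g=0$. In that case either $x=1$ and $\nabla<0$, or $x=0$ and $\nabla>0$. Both give $\nabla\cdot(x-u)\le0$.
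\end{proof}

\begin{lemma}[Persistent positions]\label{lem:positions}
Let $\pi_0,\dots,\pi_T$ be permutations with $\sum_td(\pi_{t-1},\pi_t)=K$. There are maps $p_t\colon[n]\to[n+K]$ such that $p_t(\pi_t(1))<\dots<p_t(\pi_t(n))$ for all $t$, and
\[
\sum_{t=1}^T|\{i:p_t(i)\ne p_{t-1}(i)\}|\le K .
\]
\end{lemma}

\begin{proof}
Start with a list holding one token per element, in the order $\pi_0$. Perform the $K$ rank changes one at a time. When element $i$ moves, insert a new token for it immediately after the newest token of its new predecessor, or at the front if it has no predecessor. Never remove or reorder tokens. At every stage, the newest tokens of the $n$ elements appear in the current order. Let $p_t(i)$ be the position, in the final list, of the token that was newest for $i$ at time $t$.
\end{proof}

For $\varphi\colon[M]\to\R$, let $a_M(\varphi)\in\R^M$ list, for each Haar function $h$, the average of $\varphi h$ over the support of $h$. The Haar functions form an orthogonal basis, so
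\[
\varphi(p)=\inner{a_M(\varphi)}{b_M(p)}.
\]

\begin{lemma}[Monotone functions]\label{lem:haar}
Let $M\le2^{L-1}$ be a power of two. Then $\norm{b_M(p)}_2^2\le L$ for all $p$. For nonincreasing $\varphi,\psi\colon[M]\to[0,1]$,
\[
\norm{a_M(\varphi)-a_M(\psi)}_2^2\le L\norm{\varphi-\psi}_\infty .
\]
In particular, $\norm{a_M(\varphi)}_2^2\le L$.
\end{lemma}

\begin{proof}
Group the nonconstant Haar functions by support length, and put the constant function in its own group. There are at most $L$ groups. Supports within a group are disjoint, which proves the first claim.

The coefficient of $\varphi$ for a nonconstant Haar function supported on $[p,q]$ lies between $0$ and $(\varphi(p)-\varphi(q))/2$. These coefficients sum to at most $1/2$ within a group. The constant coefficient lies in $[0,1]$. Hence $a_M(\varphi)-a_M(\psi)$ has $\ell_1$ norm at most $L$. Its $\ell_\infty$ norm is at most $\norm{\varphi-\psi}_\infty$. Multiplying the two bounds gives the second claim, and $\psi=0$ gives the third.
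\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from $m\le3n$, and the first inequality from convexity. Put $A=1+P_T+K_T$. The linearized regret is at most $2T$, which suffices if $L^3A>T$. Assume $L^3A\le T$. Then $M:=2^{L-1}\ge n+K_T$.

By Lemma~\ref{lem:haar}, $\norm{B^\top g_t}_2\le\sqrt L\,\norm{g_t}_1$. Thus $\norm{\Phi g_t}_2^2\le2$ and $\norm{G_t}_{\rm op}\le1$, so Theorem~\ref{thm:matrix} applies.

\medskip\noindent\textbf{Step 1: The comparator as a function of position.}
Take $p_t$ from Lemma~\ref{lem:positions}. On $[M]$, define $\varphi_0=0$ and
\[
\varphi_t(p)=\max\{u_t(i):p_t(i)\ge p\},
\]
where an empty maximum is $0$. Each $\varphi_t$ is nonincreasing. Since $u_t\in\mathcal P_{\pi_t}$, we have $\varphi_t(p_t(i))=u_t(i)$.

If $t\ge2$ and $p_t=p_{t-1}$, then $\norm{\varphi_t-\varphi_{t-1}}_\infty\le\norm{u_t-u_{t-1}}_\infty$. There are at most $1+K_T$ other rounds, and in each the left side is at most $1$. Therefore
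\begin{equation}\label{eq:phi}
\sum_{t=1}^T\norm{\varphi_t-\varphi_{t-1}}_\infty\le A .
\end{equation}
Define $\bar\varphi_t$ on $[M_0]$ by $\bar\varphi_t(i)=\varphi_t(p_0(i))$ for $i\le n$, and $\bar\varphi_t(i)=0$ otherwise. It is nonincreasing because $\pi_0$ is the identity. Also, $\norm{\bar\varphi_t-\bar\varphi_s}_\infty\le\norm{\varphi_t-\varphi_s}_\infty$. Let $c_t=a_{M_0}(\bar\varphi_t)$, so that $(Bc_t)(i)=\varphi_t(p_0(i))$.

\medskip\noindent\textbf{Step 2: The factorization.}
Let $Z_0=0$. For $t\ge1$, let $Z_t\in\R^{m\times(M+1)}$ have the following rows:
\[
\begin{array}{ll}
\text{first row:}&\bigl(a_M(\varphi_t),\ \sqrt L\bigr),\\[2pt]
\text{row }1+i,\ i\in[n]:&\bigl(b_M(p_t(i))-b_M(p_0(i)),\ 0\bigr),\\[2pt]
\text{row }1+n+j,\ j\in[M_0]:&\bigl(0,\ c_t(j)\bigr).
\end{array}
\]
Put $U_t=Z_tZ_t^\top$, and let $w_t^\star$ be its first column without the top entry. The first $n$ entries of $w_t^\star$ are $u_t(i)-\varphi_t(p_0(i))$. The remaining entries form $\sqrt L\,c_t$. Hence $\Phi^\top w_t^\star=u_t$, and
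\begin{equation}\label{eq:match}
\inner{G_t}{U_t-Y_t}=\inner{\Phi g_t}{w_t^\star-w_t}=\inner{g_t}{u_t-y_t}.
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding $V$.}
We have $\inner{U_t}{G_t^2}=\norm{G_tZ_t}_F^2$. The first row of $2G_tZ_t$ is
\[
\Bigl(\sum_ig_t(i)\bigl[b_M(p_t(i))-b_M(p_0(i))\bigr],\ \ L^{-1/2}\inner{g_t}{Bc_t}\Bigr).
\]
Since $\norm{g_t}_1\le1$ and $Bc_t\in[0,1]^n$, its squared norm is at most $4L+1$. The other rows form the outer product of $\Phi g_t$ with the first row of $Z_t$. Their total squared norm is at most $2\cdot2L$. Thus $V\le T(8L+1)/4\le3LT$.

\medskip\noindent\textbf{Step 4: Bounding $Q$.}
For $0\le s<t$, Lemma~\ref{lem:haar} gives
\[
\norm{Z_t-Z_s}_F^2\le L\,\mathbf 1[s=0]+2L\norm{\varphi_t-\varphi_s}_\infty+4L\,|\{i:p_t(i)\ne p_s(i)\}| .
\]
The last two terms satisfy the triangle inequality as functions of $(s,t)$. Sum over any increasing sequence of times, and use (B1), \eqref{eq:phi} and Lemma~\ref{lem:positions}. This gives
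\[
Q\le L+2LA+4LK_T\le6LA .
\]

\medskip\noindent\textbf{Step 5: Combining the bounds.}
Since $A\le T$ and $n,T\le2^L$, we have $\ln(e+LQ/\varepsilon)=O(L)$. Hence $H=O(L^4A)$. By Lemma~\ref{lem:clip}, \eqref{eq:match} and Theorem~\ref{thm:matrix},
\[
\sum_t\inner{\nabla_t}{x_t-u_t}\le2+6\sqrt{HV}+4H=O\bigl(L^{5/2}\sqrt{TA}+L^4A\bigr).
\]
The assumption $L^3A\le T$ gives $L^4A\le L^{5/2}\sqrt{TA}$.
\end{proof}

\subsection{Rankings and Density Matrices}

\begin{proof}[Upper bound in Corollary~\ref{cor:rank}]
We may assume $L^3(n+K)\le T$, since regret is at most $T$. Run Algorithm~\ref{alg:matrix} with $m=2n$. Predict $y_t=Y_t(i_t,n+j_t)$ clipped to $[0,1]$. Form a scalar $g_t$ from the derivative $1-2o_t$ as in line~5 of Algorithm~\ref{alg:cell}. Send
\[
G_t=\tfrac{g_t}2\bigl(e_{i_t}e_{n+j_t}^\top+e_{n+j_t}e_{i_t}^\top\bigr).
\]
Apply Lemma~\ref{lem:positions} with $\pi_0=\pi_1$, and let $M=2^{L-1}$. Let row $i$ of $Z_t$ be $b_M(p_t(i))$. Let row $n+j$ be $a_M(\chi)$, where $\chi(p)=\mathbf 1[p<p_t(j)]$. The $(i,n+j)$ entry of $U_t=Z_tZ_t^\top$ is then the prediction of $\pi_t$ on $(i,j)$. By Lemma~\ref{lem:clip} in dimension one, regret is at most $2\sum_t\inner{G_t}{U_t-Y_t}$.

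Every row has squared norm at most $L$, so $V\le LT$. A change of $p_t(i)$ affects two rows, so $Q\le2nL+8LK$. Step~5 above, with $A=n+K$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Run Algorithm~\ref{alg:matrix} with $L=1+\lfloor\log_2T\rfloor$. Since $Y_t\succ0$, we can play $X_t=Y_t/\tr Y_t$. Send $G_t=(R_t-\inner{R_t}{X_t}I)/2$. Then $\inner{G_t}{Y_t}=0$ and $2\inner{G_t}{U_t}=\inner{R_t}{U_t-X_t}$.

We have $V\le T$ and $1\le Q\le2T$, so $H=O(L^2Q\log(2mT))$. If $H\le T$, Theorem~\ref{thm:matrix} gives regret $O(\sqrt{HT})$. Otherwise the trivial bound $2T$ is at most $2\sqrt{HT}$.
\end{proof}

\section{Proofs: Lower Bounds and the Minimax Rate}

\subsection{Proofs of Theorem~\ref{thm:minimax} and Its Companions}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Upper bound.}
Regret is at most $2T$, and Theorem~\ref{thm:main} gives the term $1+P+K$. For the term $n(1+P)$, let $S_t(\theta)=\{i:u_t(i)>\theta\}$ and $S_0(\theta)=\emptyset$. Put $N(\theta)=\sum_t|S_t(\theta)\triangle S_{t-1}(\theta)|$.

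Move each element that joins the set to the front of the ranking, and each element that leaves to the back. The set remains a prefix. So the comparator $\mathbf 1_{S_t(\theta)}$ has motion and rank instability at most $N(\theta)$. Moreover,
\[
u_t=\int_0^1\mathbf 1_{S_t(\theta)}\,d\theta,\qquad
\int_0^1N(\theta)\,d\theta=\norm{u_1}_1+\sum_{t\ge2}\norm{u_t-u_{t-1}}_1\le n(1+P).
\]
The linearized regret is affine in $u$. Integrating Theorem~\ref{thm:main} over $\theta$ and applying Jensen's inequality bounds it by $CL^{5/2}\sqrt{3Tn(1+P)}$.

\medskip\noindent\textbf{Epoch construction.}
Fix an integer $1\le N\le T$. Form $N$ epochs of length $\ell=\lfloor T/N\rfloor\ge T/(2N)$, with zero losses in any remaining rounds. Attach an element $i$ to each epoch. In each round of that epoch, let the loss be $x_i$ or $1-x_i$ according to an independent fair coin.

Every learner has expected loss $\ell/2$ per epoch. A sum of $\ell$ independent signs has expected absolute value at least $\sqrt{\ell/2}$~\cite{szarek}. So the better of the choices $x_i=0$ and $x_i=1$ has expected loss at most $\ell/2-\frac12\sqrt{\ell/2}$. If the comparator can make the better choice in every epoch, the expected regret is at least $\frac14\sqrt{NT}$. By averaging, some fixed loss sequence and comparator attain this bound.

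\medskip\noindent\textbf{Using motion.}
Suppose $N\le1+P$. Attach element $1$ to every epoch. The comparator uses only $0$ and $e_1$, which both lie in the identity cell. Hence $K_T=0$ and $P_T\le P$.

\medskip\noindent\textbf{Using rank changes.}
Suppose $N\le\min\{K,n(1+P)\}$. Attach the elements $1,\dots,n$ cyclically. This gives at most $1+P$ sweeps, each visiting every element at most once. The comparator starts from $\emptyset$. At the start of each sweep, it sets the membership of each element visited in that sweep to its better value. Thus $P_T\le P$. Each membership change takes one rank change, so $K_T\le N\le K$.

One of the two constructions permits
\[
N=\min\bigl\{T,\ \max\{1+P,\ \min\{K,n(1+P)\}\}\bigr\}\ge A^\star/2 .
\]
Finally, $\frac14\sqrt{TA^\star/2}\ge\frac16\sqrt{TA^\star}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
The upper bound follows from $K_T\le n(1+s)$. For the lower bound, use the first construction with $N=\min\{T,1+P\}$ or the second with $N=\min\{T,n(1+s)\}$. The first never changes cell. The second changes its set and its cell at most $s\le P$ times after round one.
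\end{proof}

\begin{proof}[Lower bound in Corollary~\ref{cor:rank}]
Use the epoch construction with a pair of players attached to each epoch, and with fair-coin outcomes. A fixed ranking can orient $\lfloor n/2\rfloor$ disjoint pairs freely. With $K$ rank changes, it can orient one pair freely in $K+1$ epochs. Take $N=\min\{T,\max\{\lfloor n/2\rfloor,K+1\}\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}

\begin{proof}
Let the $n$ constraints be the elements. Create one round for each pair $(j,a)\in[n]\times[r]$, so that $T=rn$. Its loss is $1-x_j$ if $s_{j,a}=1$, and $x_j$ otherwise. Order the rounds lexicographically by $(a,i_{j,a},j)$. This groups them into at most $rN$ phases, indexed by pairs $(a,i)$. Run the learner, and accept if its total loss is at least $0.4T$.

On a random instance, each sign is independent of the indices and of all earlier rounds. Each loss therefore lies in $[0,1]$ and has conditional mean $1/2$. By the Azuma--Hoeffding inequality, the test accepts with probability at least $1-e^{-T/50}$.

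Now suppose $\sigma$ satisfies $90\%$ of the constraints. For a satisfied constraint $j$, let $c_j=(s_{j,a}\sigma_{i_{j,a}})_a\in\mathcal H$. Give the other constraints arbitrary words $c_j\in\mathcal H$. With at most $n$ block moves, arrange the elements into at most $2r$ contiguous groups according to $c_j$.

In phase $(a,i)$, let the comparator play $\{j:c_j(a)\sigma_i=1\}$. This set is a union of groups, so at most $2r$ moves of whole groups make it a prefix. The comparator has zero loss on every round of a satisfied constraint. Its total loss is thus at most $0.1T$, and
\[
1+P_T+K_T^{\rm blk}\le rN+n+2r^2N\le4n .
\]
Since $r=\Theta(n^{1/12})$, the assumed regret is $O(n^{1/25}T/\sqrt r)=o(T)$. By Markov's inequality, the test accepts with probability at most $1/4+o(1)$.
\end{proof}

\section{Separations}

\begin{example}[Motion inside a cell has a cost]\label{ex:motion}
For $n=1$ there is only one cell. Let $f_t(x)$ be $x$ or $1-x$ according to a fair coin. Every learner has expected loss $T/2$, while the round-wise minimizers have loss $0$. So no bound in terms of $\SC_T$ alone gives sublinear regret against those minimizers.
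\end{example}

\begin{example}[One unknown ranking]\label{ex:gap}
Let the comparator switch $n$ times among prefixes of one unknown permutation. Suppose the prefix lengths alternate between values below $n/4$ and values above $3n/4$, and take $\Theta(n)$ distinct values in each range. The $\ell_1$ path length is $\Theta(n^2)$. So is the total squared norm of the distinct comparators. Bounds in terms of either quantity are of order at least $n\sqrt T$. Since $P_T,K_T\le n$, Theorem~\ref{thm:main} gives $\tO(\sqrt{nT})$.
\end{example}

\section{Extended Related Work}

\begin{table}[ht]
\centering\small
\caption{Dynamic regret over Lov\'asz cells. The first row is for comparators that are constant between cell switches. The third is for set-valued comparators.}
\begin{tabular}{@{}llll@{}}
\toprule
Method&Cell&Time per round&Regret\\
\midrule
Restarted multiplicative weights~\cite{li}&given&$\tO(n)$&$O(\sqrt{T(1+\SC_T)\log n})$\\
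Gradient descent~\cite{zinkevich,hk}&hidden&$\tO(n)$&$O(\sqrt{Tn(1+P_T)})$\\
Exponential weights over sequences&hidden&exponential&$\tO(\sqrt{T(1+P_T+K_T)})$\\
Algorithm~\ref{alg:cell}&hidden&$\tO(n^3)$&$\tO(\sqrt{T(1+P_T+K_T)})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Online submodular minimization.}
Hazan and Kale~\cite{hk} established the static rate $\sqrt{nT}$, and our epoch construction follows their lower bound. Path-length bounds for convex and submodular losses appear in~\cite{zinkevich,zlz,lp,farzin}. The proposal to measure difficulty by cell instability is due to Li et al.~\cite{li}.

\paragraph{Matrix prediction and long-term memory.}
The two closest works are~\cite{hkss} and~\cite{hpt}. Hazan, Kale and Shalev-Shwartz~\cite{hkss} learn a fixed hidden ranking with matrix exponentiated gradient~\cite{trw}, using a logarithmic decomposition of triangular matrices. Herbster, Pasteris and Tse~\cite{hpt} combine that update with a tree kernel on time. They compete with comparators that recur in a fixed pool, in the sense of~\cite{bw}, and their time per round is cubic in the number of past rounds.

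We take both ideas from these papers. Their combination already suggests the special case of one fixed unknown ranking and set-valued comparators. We add changing rankings, continuous motion, the removal of the additive $n$, and the Bures variation bound. The resets are also ours, and they make the time per round polylogarithmic in $T$. In another setting, Assos, Brahmbhatt and Hazan~\cite{abh} give a conditional computational lower bound for exploiting even two recurring comparators.

\paragraph{Multiscale dynamic regret.}
For vector comparators, Zhang, Cutkosky and Paschalidis~\cite{zcp} and Jacobsen and Orabona~\cite{jo} use Haar expansions in time. The latter obtain bounds in terms of squared increments at several time scales. Theorem~\ref{thm:matrix} is a matrix counterpart in which the increments are those of an unknown factor of the comparator.

\paragraph{Other tools.}
The second-order correction in Algorithm~\ref{alg:matrix} is as in~\cite{sl}. Adding unconstrained learners to avoid tuning is from~\cite{cutkosky}, and Lemma~\ref{lem:clip} is a coordinatewise form of the constraint reduction of~\cite{co}. Embedding all versions of a list in one order is a standard data-structure technique~\cite{cole}. Proposition~\ref{prop:block} follows the method of deriving hardness of learning from hardness of refutation~\cite{dls}.

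\end{document}
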